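\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\init}{\hat\theta_{init}}
\DeclareMathOperator{\prox}{prox}

\title{The Step Complexity of Penalized Estimation\\ with Scaled Proximal Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many scaled proximal steps are needed to reproduce a penalized M-estimator when the penalty is not convex. For convex penalties, Bassett and Deride showed that one step from a good starting point suffices. We consider smooth models with $d$ parameters and $n\gg d$ observations, and nonrandom penalties that need not be convex or continuous, such as any closed constraint satisfied by the true parameter. At a fixed confidence level, the worst-case number of steps is $\exp(\Theta(\sqrt{d^3/n}))$, up to a factor of order $\log^2 n$. The upper bound is attained by scaled proximal gradient descent on randomly reweighted samples, whose output is within $o(n^{-1/2})$ of the global minimizer when $n\gg d^{7/3}$. The lower bound holds in a correctly specified Gaussian model, for every method and every choice of scalings. When $n\gg d^{3+1/(2^k-1)}$, we show that $k$ ordinary proximal Newton steps suffice. These savings are statistical in origin: if the penalty may depend on the sample, then $e^{cd}$ steps can be necessary however large the sample is.
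\end{abstract}

\noindent\textbf{Key words.} Proximal Operator, One-Step Estimator, Nonconvex Penalty, Oracle Complexity

\noindent\textbf{AMS subject classifications.} 62F12, 90C26, 90C53, 90C60

\section{Introduction.}\label{sec:intro}

Penalized likelihood estimators are commonly computed through a sequence of penalized least squares problems. The log-likelihood is replaced by a quadratic, the penalty is left intact, and the resulting problem, called a scaled proximal step, is passed to a solver built for that penalty. For a sparsity, rank or combinatorial constraint each call to the solver is expensive, so the number of calls is the natural measure of cost.

Bassett and Deride \cite{BD} proved that for a convex penalty this number is one. A single step from a good initial estimator lands within $o_P(n^{-1/2})$ of the exact minimizer $\hat\theta$, and the two are then called asymptotically equivalent. Here we find the number when convexity is dropped. For smooth models with $d$ parameters and $d\ll n\ll d^3$, the worst-case number $T$ of steps needed to come within $o(\sqrt{d/n})$ of $\hat\theta$ satisfies
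\begin{equation}\label{eq:main}
\exp\Big(c\sqrt{d^3/n}\Big)\;\le\;T\;\le\;\exp\Big(c'\sqrt{d^3/n}\Big)\log^2 n .
\end{equation}
In particular, polynomially many steps suffice exactly when $n$ is at least of order $d^3/\log^2 d$. For $n=d^{\alpha}$, the cost of producing an estimator within $o(n^{-1/2})$ of $\hat\theta$ at a fixed confidence level is as follows.
\begin{center}
\begin{tabular}{c|c|c}
sample size & convex penalty & general penalty\\ \hline
$7/3<\alpha<3$ & one step & $\exp(\Theta(d^{(3-\alpha)/2}))$ steps\\
$\alpha>3+1/(2^k-1)$ & one step & at most $k$ steps
\end{tabular}
\end{center}

The remainder of this section reviews earlier work and defines the cost of a method. Section~\ref{sec:composite} sets up the composite model and describes its near-minimizers. Section~\ref{sec:upper} proves the upper bound in \eqref{eq:main}, which is Theorem~\ref{thm:upper}, and Section~\ref{sec:newton} treats proximal Newton descent for $n\gg d^3$. Section~\ref{sec:examples} gives the lower bound, which is Theorem~\ref{thm:lower}, and an application to logistic regression.

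\subsection{One-Step Estimation.}

Le Cam's one-step principle says that a Newton iteration turns a $\sqrt n$-consistent estimator into an efficient one \cite[\S5.7]{vdV}. Robinson \cite{Robinson} quantified the gain from further iterations, and Cheng \cite{Cheng} counted the iterations needed in semiparametric models. The version for penalized problems uses the scaled proximal operator
\[
\prox_h^C(x)=\operatorname*{argmin}_{\theta\in\R^d}\Big\{h(\theta)+\tfrac12\|\theta-x\|_C^2\Big\},\qquad \|v\|_C^2=v^\top Cv,\quad C\succ0 .
\]

\begin{theorem}[\cite{BD}, Theorem 2.1]\label{thm:BD}
Fix $d$, and let $\hat\theta$ minimize $g_n+h_n$, where the random functions $g_n$ and $h_n$ are continuously differentiable and proper convex, respectively. Suppose that, for some $H\succ0$,
$\nabla g_n(\theta)-\nabla g_n(\hat\theta)=H(\theta-\hat\theta)+o_P(n^{-1/2})$
uniformly on balls of radius $O(n^{-1/2})$ about $\hat\theta$. If $C_n\succ0$, $C_n^{-1}H\to I$ in probability and $\init-\hat\theta=O_P(n^{-1/2})$, then
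$\prox_{h_n}^{C_n}(\init-C_n^{-1}\nabla g_n(\init))=\hat\theta+o_P(n^{-1/2})$.
\end{theorem}

The proof rests on nonexpansiveness of the proximal operator of a convex function. The same property gives quadratic convergence of proximal Newton descent \cite{LSS}. In growing dimension, one step therefore reduces an error of order $\sqrt{d/n}$ to order $d/n$, which gives asymptotic equivalence once $n\gg d^2$.

\subsection{Proximal Methods Without Convexity.}

The proximal operator of a nonconvex function can be discontinuous, and existing results avoid its jumps by assumption. Bassett and Deride note that local Lipschitz continuity of the operator would suffice for Theorem~\ref{thm:BD}. For folded concave penalties, a few convex surrogate steps recover the oracle estimator if the nonzero coefficients are large enough \cite{ZouLi,FXZ}. All stationary points can be controlled if the curvature of the loss dominates the concavity of the penalty \cite{LW}. We know of no published bound on the number of steps for general penalties in growing dimension.

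We measure cost in the manner of Nemirovsky and Yudin \cite{NY}. A \emph{step} returns either one element of $\prox_h^C(x)$ or the value $h(x)$, for an $x$ and a $C\succ0$ of the user's choice. The user has no control over which element is returned. A \emph{scaled proximal method} is any procedure, possibly randomized, that has unlimited access to the sample and the model but learns about $h$ only through steps. This covers proximal gradient, proximal Newton and proximal quasi-Newton descent, with any line search or restart rule.

Several of our ideas have precedents. That noise separates a minimizer from its competitors is known for Gaussian processes \cite{KP}, with quantitative forms in \cite{Block,Ota}. Near-minimizers of empirical risk were shown to be close together for Donsker classes in \cite{CR} and for convex regression classes in \cite{KPR}. When $n\ll d^3$ the relevant near-minimizers can be far apart, and we have to count them and find the right one. Resampling the data to escape local minima is a known heuristic \cite{TK,Wood}, and random perturbation of an optimization oracle is standard in online learning \cite{KV}. Our counting argument is modelled on the shifted-measure proof of the dual Sudakov inequality \cite[\S3.3]{LT}. Our counterexample is a variant of the random energy model \cite{Derrida}.

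\section{The Composite Model.}\label{sec:composite}

Throughout, $d=d_n\to\infty$ and
\[
\rho=\sqrt{d/n}\to0 .
\]
The model and the penalty may depend on $n$. We write $\|\cdot\|$ for Euclidean and operator norms. Let $X_1,\dots,X_n$ be i.i.d., and let the criterion $m_\theta(x)$ be twice continuously differentiable in $\theta\in\R^d$. Subtracting a function of $x$, we take $m_{\theta^*}=0$ at the true parameter $\theta^*$. Put
\[
g_n(\theta)=\frac1n\sum_{i=1}^n m_\theta(X_i),\qquad f_n=g_n+h,\qquad \Delta=f_n-\inf f_n,\qquad s_i=\nabla m_{\theta^*}(X_i),
\]
and let $\hat\theta$ be a global minimizer of $f_n$.

Fix a constant $L\ge1$. We call $h:\R^d\to\R\cup\{\infty\}$ \emph{admissible} if it is nonrandom, lower semicontinuous, finite at $\theta^*$, and
\begin{equation}\label{eq:adm}
h(\theta)\ge h(\theta^*)-L\rho\,(\rho+\|\theta-\theta^*\|)\quad\text{for all }\theta .
\end{equation}
The role of \eqref{eq:adm} is to keep estimators within $O_P(\rho)$ of $\theta^*$. It holds for the indicator function of any closed set containing $\theta^*$, and for any nonnegative penalty with $h(\theta^*)\le Ld/n$.

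Let $C_n$ be a symmetric matrix computed from the sample, and let $\epsilon=\epsilon_n\to0$ with $\epsilon\ge\max(1/d,\,d/n)$. We assume the following.
\begin{enumerate}[(i)]
\item $\E s_1=0$, $\E\|s_1\|^2\le Ld$, and $\E|v^\top s_1|\ge\|v\|/L$ for all $v$.
\item $\E\sup\big\{\sum_{i=1}^d|v^\top\nabla^2m_\theta(X_i)v| : \|\theta-\theta^*\|\le1,\ \|v\|=1\big\}\le Ld$.
\item With probability tending to one, $g_n$ is convex and $I/L\preceq C_n\preceq LI$. For each fixed $M$,
$\sup_{\|\theta-\theta^*\|\le M\rho}\|\nabla^2g_n(\theta)-C_n\|=O_P(\epsilon)$.
\item $\|\init-\theta^*\|=O_P(\rho)$.
\end{enumerate}
We call the model \emph{smooth} if it satisfies (i), (ii), (iv) and the following condition.
\begin{enumerate}
\item[(iii$'$)] With probability tending to one, $g_n$ is convex, $2I/L\preceq\nabla^2g_n(\theta^*)\preceq LI/2$, and
$\|\nabla^2g_n(\theta)-\nabla^2g_n(\theta')\|\le L(\|\theta-\theta'\|+\rho^2)$ on the unit ball about $\theta^*$.
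\end{enumerate}
A smooth model satisfies (iii) with $C_n=\nabla^2g_n(\init)$ and $\epsilon=\max(\rho,1/d)$.

\subsection{Reweighting the Sample.}

For $\xi\in\R^n$, giving observation $i$ the weight $1+\xi_i$ changes $g_n$ by
\[
D_\xi(\theta)=\frac1n\sum_{i=1}^n\xi_i\,m_\theta(X_i).
\]
Our first result bounds the effect of random weights on the optimal value. It takes the place of nonexpansiveness, and it is the only point at which we use that $h$ is nonrandom. A subscript on $\E$ indicates that the sample is held fixed.

\begin{proposition}\label{prop:stab}
Let $B$ be compact, let $W=\E\sup_B|g_n|<\infty$, and let $h$ be nonrandom, lower semicontinuous and finite somewhere on $B$. There is a function $\Lambda$ of the sample, with $\Prob(\Lambda>t)\le40W/t$ for all $t>0$, for which the following holds almost surely. For every $\pi\in[1/n,1/4]$ and all independent centered variables $\xi_i$ with values in $[-1/2,\pi]$,
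\[
\min_Bf_n-\E_\xi\min_B\,(f_n+D_\xi)\le\pi\Lambda .
\]
The laws of the $\xi_i$ may depend on the sample.
\end{proposition}

\begin{proof}
Let $g=\E g_n$, $V=\sup_B|g_n-g|$ and $\Phi=-\min_Bf_n$. Then $\sup_B|g|\le W$, $\E V\le2W$, and $\Phi$ is integrable. Define $\bar D_\xi$ like $D_\xi$, with $m_\theta-g(\theta)$ in place of $m_\theta$. Each $\xi_i$ has variance at most $\pi$, so
\begin{equation}\label{eq:center}
\E_\xi\sup_B|D_\xi-\bar D_\xi|\le W\sqrt{\pi/n}\le\pi W .
\end{equation}

Let $U$ be the Markov operator that replaces each observation by a fresh one with probability $1/n$, independently. It preserves the law of the sample, and $U^k$ replaces each observation with probability $p_k=1-(1-1/n)^k\le k/n$. Let $b_1,\dots,b_n$ be independent Bernoulli$(p_k)$ variables. Jensen's inequality, applied to the fresh observations, gives $U^k\Phi\ge\E_b\sup_B(-f_n+\bar D_b)$. Since $\bar D_{p_k\one-b}=p_k(g_n-g)-\bar D_b$, we obtain
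\begin{equation}\label{eq:gamma}
0\le\Gamma_k:=\E_b\sup_B(-f_n-\bar D_{p_k\one-b})-\Phi\le U^k\Phi-\Phi+p_kV,
\end{equation}
where the first inequality is again Jensen's.

Put $\psi=U\Phi-\Phi$. It has mean zero, and $\psi\ge-V/n$ by \eqref{eq:gamma} with $k=1$. Hence $\E|\psi|\le4W/n$. Hopf's maximal ergodic inequality \cite[Chapter 1]{Krengel} states that, for a positive operator $U$ which contracts both $L^1$ and $L^\infty$, the function $\psi^*=\sup_k k^{-1}\sum_{j<k}U^j|\psi|$ satisfies $\Prob(\psi^*>t)\le\E|\psi|/t$. As $U^k\Phi-\Phi=\sum_{j<k}U^j\psi$, we conclude that
\[
\Gamma_k\le(k/n)(n\psi^*+V)\quad\text{for all }k.
\]

Given $\pi$, take $k=\lfloor2n\pi\rfloor$. Then $4n\pi/3\le k\le n/2$, so $\pi\le3k/(4n)\le p_k\le1/2$. Thus $\xi_i$ is a centered variable in $[p_k-1,p_k]$, while $p_k-b_i$ is the centered variable supported on the endpoints of that interval. Replacing the former by the latter, one coordinate at a time, can only increase the expectation of the convex function $\xi\mapsto\sup_B(-f_n-\bar D_\xi)$. Together with \eqref{eq:center}, this proves the claim with $\Lambda=2n\psi^*+2V+W$. The three terms exceed $t/3$ with probabilities at most $24W/t$, $12W/t$ and $3W/t$.
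\end{proof}

We now collect the properties of the sample that will be used. On the unit ball about $\theta^*$, the norm of $\nabla^2D_\xi$ is bounded by
\[
S(\xi)=\sup_{\|\theta-\theta^*\|\le1,\ \|v\|=1}\ \frac1n\sum_{i=1}^n|\xi_i|\,|v^\top\nabla^2m_\theta(X_i)v| .
\]
Part (e) of the next lemma is Proposition~\ref{prop:stab}. The remaining parts are routine, and the details are in the appendix.

\begin{lemma}\label{lem:event}
Assume (i)--(iv) and fix $\delta\in(0,1)$. There are constants $K_0\ge1$, $M\ge3K_0$ and $K\ge1$ such that, for all large $n$ and each admissible $h$, the following hold with probability at least $1-\delta/2$. Here $B$ is the closed ball of radius $M\rho$ about $\theta^*$.
\begin{enumerate}[(a)]
\item $\|\init-\theta^*\|\le K_0\rho$, the minimum of $f_n$ is attained, and $\Delta(\theta)\ge\rho^2$ if $\|\theta-\theta^*\|\ge K_0\rho$.
\item $S(\one)\le K_0$, $\frac1n\sum_i\|s_i\|^2\le K_0d$, and $\frac1n\sum_i|v^\top s_i|\ge\|v\|/(2L)$ for all $v$.
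\item If $\|x-\theta^*\|\le3K_0\rho$, $I/(2L)\preceq C\preceq2LI$, $\|\zeta\|_\infty\le1$ and $\|\nabla D_\zeta(\theta^*)\|\le\rho$, then
$\prox_h^C\big(x-C^{-1}\nabla(g_n+D_\zeta)(x)\big)\subseteq B$.
\item $I/L\preceq C_n\preceq LI$, and $\|\nabla^2g_n-C_n\|\le K\epsilon$ on $B$. If $0<\pi\le4K_0^2\epsilon$ and the $b_i$ are independent Bernoulli variables with means at most $2\pi$, then $\E_bS(\pi\one-b)\le K\epsilon$.
\item $\E_\xi\sup_B(-D_\xi-\Delta)\le K\pi\rho^2$ for all $\pi$ and $\xi$ as in Proposition~\ref{prop:stab}.
\end{enumerate}
\end{lemma}

We call a sample satisfying (a)--(e) \emph{regular}, and we set $A=2000K$. None of these constants depends on $h$. Statements about regular samples are made for $n$ large enough in terms of the constants.

Let $P_\pi$ be the law of
\begin{equation}\label{eq:zeta}
\zeta=(\pi\one-b)/4,\qquad b_1,\dots,b_n\ \text{independent Bernoulli}(\pi).
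\end{equation}
The weights $1+\zeta_i$ discount a random fraction $\pi$ of the sample. The following lemma bounds from below the chance that such weights favor a prescribed near-minimizer $\bar\theta$.

\begin{lemma}\label{lem:steer}
Fix a regular sample, $x\in\R^d$, $\tau\in[\rho^2/n,\rho^2/4]$ and $r\ge8LA\rho^2$. Put
\[
\pi=\frac{\tau}{\rho^2},\qquad\lambda=\frac{A\tau}{r^2},\qquad\kappa=\frac{100L^2A^2d\tau}{r^2},\qquad
F_\zeta(\theta)=f_n(\theta)+D_\zeta(\theta)+\frac\lambda2\|\theta-x\|^2 .
\]
Suppose that $\Delta(\bar\theta)\le\tau$ and $\|\bar\theta-x\|\le r$. Then one can change the means of the $b_i$ in \eqref{eq:zeta} to values in $[0,2\pi]$ so that the resulting law $Q$ of $\zeta$ has these properties.
\begin{enumerate}[(1)]
\item $\|\E_Q\nabla D_\zeta(\theta^*)\|\le\lambda r$, and $P_\pi(\mathcal E)\ge e^{-\kappa}Q(\mathcal E)^2$ for every event $\mathcal E$.
\item With $Q$-probability at least $3/4$,
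\begin{equation}\label{eq:steer}
F_\zeta(\theta)-F_\zeta(\bar\theta)\ge\tfrac12\Delta(\theta)+\tfrac14\lambda\|\theta-\bar\theta\|^2-6K\tau\quad\text{for all }\theta\in B .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Let $u=\lambda(x-\bar\theta)$, so that $\|u\|\le\lambda r=A\tau/r$. The convex set $\{\frac1n\sum_ia_is_i:\|a\|_\infty\le1\}$ has support function $\frac1n\sum_i|v^\top s_i|$. By (b) it contains the ball of radius $1/(2L)$ about the origin. Hence there is $a\in\R^n$ with
\[
\nabla D_a(\theta^*)=u,\qquad\|a\|_\infty\le2LA\tau/r\le\pi/4 .
\]
Under $Q$, let $b_i$ have mean $\pi-4a_i$. Then $\zeta=a+\xi$, where the $\xi_i$ are independent and centered, and $2\xi_i\in[-1/2,\pi]$. Moreover
\[
\E_{P_\pi}\Big(\frac{dQ}{dP_\pi}\Big)^2=\prod_{i=1}^n\Big(1+\frac{16a_i^2}{\pi(1-\pi)}\Big)\le\exp\Big(\frac{256\,nL^2A^2\tau^2}{3\pi r^2}\Big)\le e^\kappa ,
\]
because $n\tau/\pi=d$. The Cauchy--Schwarz inequality now gives (1).

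For (2), write $t=\|\theta-\bar\theta\|/r$. On $B$ we have $\|\nabla D_a-u\|\le\|a\|_\infty S(\one)M\rho\le\tau/r$, since $\rho\to0$. The choice of $u$ cancels the linear term in the expansion of $\frac\lambda2\|\theta-x\|^2$ about $\bar\theta$, and so
\[
D_a(\theta)-D_a(\bar\theta)+\frac\lambda2\big(\|\theta-x\|^2-\|\bar\theta-x\|^2\big)\ge\frac{A\tau t^2}{2}-\tau t\ge\frac{A\tau t^2}{4}-\tau .
\]
Next let $Y=\sup_{\theta\in B}\{2D_\xi(\bar\theta)-2D_\xi(\theta)-\Delta(\theta)\}$. By (a), $\bar\theta\in B$, so $Y\ge-\tau$. By (e), applied to $2\xi$, we have $\E_QY\le K\tau$. Markov's inequality for $Y+\tau$ shows that $Y\le8K\tau$ with $Q$-probability at least $3/4$. On this event
\[
D_\xi(\theta)-D_\xi(\bar\theta)\ge-\tfrac12\Delta(\theta)-4K\tau\quad\text{for all }\theta\in B.
\]
Adding the last two displays to $f_n(\theta)-f_n(\bar\theta)\ge\Delta(\theta)-\tau$ gives \eqref{eq:steer}.
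\end{proof}

\subsection{Stopping Condition.}

One reweighting cannot favor two distant points at once. Lemma~\ref{lem:steer} therefore limits the number of well separated near-minimizers.

\begin{proposition}\label{prop:cover}
Fix a regular sample. For $\tau\in[\rho^2/n,\rho^2/4]$ and $r\ge8LA\rho^2$, the set $\{\Delta\le\tau\}$ is covered by at most $\exp(200L^2A^2d\tau/r^2)$ closed balls of radius $r$. Consequently,
\begin{equation}\label{eq:growth}
\|\theta-\hat\theta\|\le40LA\max\Big\{\sqrt{d\,\Delta(\theta)},\ \rho^2\Big\}\quad\text{whenever }\Delta(\theta)\le\rho^2/4 .
\end{equation}
\end{proposition}

\begin{proof}
Fix $x$, and use the notation of Lemma~\ref{lem:steer}. For each $\zeta$ choose a minimizer $y(\zeta)$ of $F_\zeta$ over $B$. If \eqref{eq:steer} holds, then $\|y(\zeta)-\bar\theta\|^2\le24Kr^2/A\le r^2/16$. Thus every $\bar\theta$ in $\{\Delta\le\tau\}$ within distance $r$ of $x$ satisfies
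\[
P_\pi\big(\|y(\zeta)-\bar\theta\|\le r/4\big)\ge\tfrac9{16}e^{-\kappa}.
\]
For points $\bar\theta$ at mutual distances greater than $r/2$ these events are disjoint, so there are at most $\frac{16}9e^\kappa$ such points. If $e^\kappa<9/8$ there is at most one, and otherwise $\frac{16}9\le e^{5\kappa}$. In both cases there are at most $e^{6\kappa}$. Taking a maximal family, we see that the part of $\{\Delta\le\tau\}$ in any ball of radius $r$ is covered by at most $e^{6\kappa}$ balls of radius $r/2$.

The set $\{\Delta\le\tau\}$ is bounded by (a), so it lies in a ball of radius $2^lr$ for some $l$. Apply the preceding conclusion at the radii $2^lr,\dots,4r,2r$. The logarithm of the final number of balls is at most
\[
\sum_{i\ge1}\frac{600L^2A^2d\tau}{4^ir^2}=\frac{200L^2A^2d\tau}{r^2}.
\]

For \eqref{eq:growth}, take $\tau=\max\{\Delta(\theta),\rho^2/n\}$ and $r=20LA\sqrt{d\tau}\ge20LA\rho^2$. The number of balls is at most $e^{1/2}<2$, so one ball contains both $\theta$ and $\hat\theta$.
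\end{proof}

Inequality \eqref{eq:growth} gives a numerical tolerance for any admissible penalty. If $n\gg d^2$, a solver stopped at an optimality gap of $o(1/(nd))$ returns an estimator asymptotically equivalent to $\hat\theta$.

\section{Reweighted Proximal Gradient Descent.}\label{sec:upper}

Our method keeps a list of points, one of which is close to $\hat\theta$, and halves that distance in each round. All of its steps use the same scaling matrix. Set
\[
C=C_n+A\epsilon I,\quad r_j=2^{1-j}K_0\rho,\quad\tau_j=\epsilon r_j^2,\quad\pi_j=\tau_j/\rho^2,\quad N=\big\lceil4e^{100L^2A^2\epsilon d}\log n\big\rceil .
\]
Start from the list $\mathcal L_0=\{\init\}$. For $j=0,1,\dots$, as long as $r_j\ge64LA\rho^2$, perform the following round.
\begin{enumerate}
\item For each $x\in\mathcal L_j$, draw $N$ independent vectors $\zeta$ from $P_{\pi_j}$, and for each of them compute
\begin{equation}\label{eq:step}
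y\in\prox_h^C\Big(x-C^{-1}\,\frac1n\sum_{i=1}^n(1+\zeta_i)\nabla m_x(X_i)\Big).
\end{equation}
\item Discard each $y$ for which $f_n(y)$ exceeds the least value found in this round by more than $A\tau_j$.
\item Let $\mathcal L_{j+1}$ be a maximal set of remaining points with mutual distances greater than $r_j/4$.
\end{enumerate}
The estimator $\tilde\theta$ is a point with the least value of $f_n$ among those computed in the last round.

\begin{theorem}\label{thm:upper}
Assume (i)--(iv) and fix $\delta\in(0,1)$. There is a constant $K_1$ such that, for all large $n$ and each admissible $h$, the following hold with probability at least $1-\delta$. The method uses at most $e^{K_1\epsilon d}\log^2n$ steps, one of which returns a point within $K_1d/n$ of $\hat\theta$, and
\[
\Delta(\tilde\theta)\le K_1\epsilon\,(d/n)^2,\qquad\|\tilde\theta-\hat\theta\|\le K_1\sqrt{\epsilon d}\;d/n .
\]
\end{theorem}

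\begin{proof}
Condition on a regular sample. Since $\epsilon d\ge1$ and $\epsilon\to0$, every round has $\rho^2/n\le\tau_j$ and $2A\tau_j\le\rho^2/4$. We first show that if $\|x-\hat\theta\|\le r_j$, then with probability at least $\frac14\exp(-100L^2A^2\epsilon d)$ every $y$ in \eqref{eq:step} satisfies
\begin{equation}\label{eq:success}
\|y-\hat\theta\|\le r_j/4,\qquad\Delta(y)\le A\tau_j .
\end{equation}
Apply Lemma~\ref{lem:steer} with $\bar\theta=\hat\theta$, $r=r_j$ and $\tau=\tau_j$. Then $\pi=\pi_j\le4K_0^2\epsilon$, $\lambda=A\epsilon$ and $\kappa=100L^2A^2\epsilon d$. By part (1), it is enough to prove \eqref{eq:success} with $Q$-probability at least $1/2$.

By (d) and Markov's inequality, $Q(S(\zeta)>8K\epsilon)\le1/8$. By (b),
\[
\E_Q\|\nabla D_\zeta(\theta^*)\|^2\le(\lambda r_j)^2+\pi K_0\rho^2=o(\rho^2),
\]
so $Q(\|\nabla D_\zeta(\theta^*)\|>\rho)\le1/8$. With $Q$-probability at least $1/2$, neither of these two events occurs and \eqref{eq:steer} holds. Suppose this is the case. By (a), $\|x-\theta^*\|\le3K_0\rho$, and so $y\in B$ by (c).

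The point $y$ minimizes $F_\zeta-R$, where
\[
R(\theta)=(g_n+D_\zeta)(\theta)-(g_n+D_\zeta)(x)-\nabla(g_n+D_\zeta)(x)^\top(\theta-x)-\tfrac12\|\theta-x\|_{C_n}^2 .
\]
On $B$ we have $\|\nabla^2R\|\le K\epsilon+S(\zeta)\le9K\epsilon$, and hence $|R(\theta)|\le\frac92K\epsilon\|\theta-x\|^2$. With $t=\|y-\hat\theta\|/r_j$,
\[
F_\zeta(y)-F_\zeta(\hat\theta)\le R(y)-R(\hat\theta)\le\tfrac92K\tau_j\big((1+t)^2+1\big)\le K\tau_j(9t^2+14).
\]
Comparing with \eqref{eq:steer} gives
\[
\tfrac12\Delta(y)+(A/4-9K)\,\tau_jt^2\le20K\tau_j ,
\]
which implies \eqref{eq:success} because $A=2000K$.

We now follow the rounds. By (a), $\mathcal L_0$ contains a point within $r_0$ of $\hat\theta$. Suppose that $\mathcal L_j$ contains a point within $r_j$ of $\hat\theta$. By the choice of $N$, round $j$ produces a point $y$ satisfying \eqref{eq:success}, except with conditional probability at most $1/n$. This point is not discarded. By maximality, $\mathcal L_{j+1}$ contains a point within $r_j/4$ of $y$, and hence within $r_{j+1}$ of $\hat\theta$. In addition, all points of $\mathcal L_{j+1}$ lie in $\{\Delta\le2A\tau_j\}$, and a ball of radius $r_j/8$ contains at most one of them. Proposition~\ref{prop:cover} gives
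\[
|\mathcal L_{j+1}|\le\exp(25600L^2A^3\epsilon d).
\]

There are at most $\log n$ rounds, so all of them succeed except with probability $(\log n)/n\le\delta/2$. Round $j$ uses $2N|\mathcal L_j|$ steps, counting the evaluations of $h$. Since $\epsilon d\ge1$, the total is at most $e^{K_1\epsilon d}\log^2n$ for a suitable $K_1$. In the last round $r_j<128LA\rho^2$, so \eqref{eq:success} supplies a point within $32LA\rho^2$ of $\hat\theta$ and shows that $\Delta(\tilde\theta)\le A\epsilon(128LA\rho^2)^2$. The bound on $\|\tilde\theta-\hat\theta\|$ follows from \eqref{eq:growth}.
\end{proof}

The theorem puts a price on the scaling condition in Theorem~\ref{thm:BD}. For a convex penalty any consistent scaling will do. For a general penalty, an error $\epsilon$ in the scaling can be paid for with $e^{O(\epsilon d)}$ steps. Convexity of $g_n$ is used only for the last assertion in Lemma~\ref{lem:event}(a), and can be replaced by it. Taking $\epsilon=\max(\rho,1/d)$ gives the upper bound in \eqref{eq:main}.

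\begin{corollary}\label{cor:smooth}
Fix a smooth model and $\delta\in(0,1)$. For all large $n$ and each admissible penalty, with probability at least $1-\delta$, the method uses at most $\exp\{K_1(1+\sqrt{d^3/n})\}\log^2n$ steps and
\[
\|\tilde\theta-\hat\theta\|\le K_1\,\frac dn\Big(1+\Big(\frac{d^3}{n}\Big)^{1/4}\Big).
\]
The right side is $o(n^{-1/2})$ if $n\gg d^{7/3}$.
\end{corollary}

If we let $\delta\to0$ slowly, then for $n\gg d^{7/3}$ we obtain an estimator asymptotically equivalent to $\hat\theta$, with $K_1$ replaced by a sequence that diverges as slowly as we like. For smaller samples, Theorem~\ref{thm:upper} still bounds the optimality gap and the distance from $\hat\theta$ to the closest iterate. We have not shown that the selected point is asymptotically equivalent to $\hat\theta$ in that range.

\section{Proximal Newton Descent.}\label{sec:newton}

When $n\gg d^3$, neither reweighting nor a list is needed. Let $\theta_0=\init$ and
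\[
\theta_{k+1}\in\prox_h^{H_k}\big(\theta_k-H_k^{-1}\nabla g_n(\theta_k)\big),\qquad H_k=\nabla^2g_n(\theta_k).
\]

\begin{theorem}\label{thm:newton}
In a smooth model with $d^3/n\to0$, for each fixed $k\ge1$ and uniformly over admissible penalties,
\[
\|\theta_k-\hat\theta\|=O_P\bigg(\sqrt{\frac dn}\,\Big(\frac{d^3}{n}\Big)^{(2^k-1)/2}+\frac dn\bigg).
\]
In particular, $\theta_k$ and $\hat\theta$ are asymptotically equivalent if $n\gg d^{3+1/(2^k-1)}$.
\end{theorem}

\begin{proof}
Fix $\delta$ and a regular sample. Write $e_k=\|\theta_k-\hat\theta\|$ and $A'=40LA$. Suppose that $e_k\le2K_0\rho$, as is true for $k=0$. Then $\theta_{k+1}\in B$ by (d) and by (c) with $\zeta=0$. We may also assume the Hessian bound in (iii$'$). Let $R$ be $g_n$ minus its second order Taylor polynomial at $\theta_k$. The point $\theta_{k+1}$ minimizes $f_n-R$, and $\|\nabla R(\theta)\|\le L(\|\theta-\theta_k\|+\rho^2)^2$ on $B$. Therefore
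\[
\Delta(\theta_{k+1})\le R(\theta_{k+1})-R(\hat\theta)\le L(e_k+e_{k+1}+\rho^2)^2e_{k+1}.
\]
This is $O(\rho^3)$, so \eqref{eq:growth} applies. If $e_{k+1}>A'\rho^2$, it gives $e_{k+1}^2\le A'^2d\,\Delta(\theta_{k+1})$, and hence
\[
e_{k+1}\le A'^2Ld\,(2e_k^2+8e_{k+1}^2).
\]
As $de_{k+1}\le2Md\rho\to0$, the last term can be absorbed on the left. In all cases,
\[
e_{k+1}\le\max\{4A'^2Ld\,e_k^2,\ A'\rho^2\}\le2K_0\rho .
\]
By induction, $e_k\le\max\{2K_0\rho\,(8A'^2LK_0d\rho)^{2^k-1},\ A'\rho^2\}$. Since $d\rho=\sqrt{d^3/n}$ and $\delta$ is arbitrary, the result follows.
\end{proof}

We do not claim that the exponent $3+1/(2^k-1)$ is optimal for each $k$. The next section shows that its limit $3$ is.

\section{Counterexamples \& Examples.}\label{sec:examples}

\subsection{Second Order Methods Are Not Enough.}

Bassett and Deride showed by example that one unscaled gradient step can fail where a scaled step succeeds \cite[\S5.2]{BD}. For $n\ll d^3$, we show that every scaled proximal method fails unless it takes about as many steps as ours.

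\begin{theorem}\label{thm:lower}
There are absolute constants $c>0$ and $L$ with the following properties. Let $d\to\infty$ and $d/n\to0$.
\begin{enumerate}[(1)]
\item If $d^3/n\to\infty$, there is a correctly specified smooth model $N(\mu(\theta),I)$, with $m_\theta$ its negative log-likelihood, for which the following holds. For every scaled proximal method using at most $\exp(c\sqrt{d^3/n})$ steps, there is a nonrandom finite set $\mathcal K\ni\theta^*$ such that, when $h$ is the indicator function of $\mathcal K$, with probability tending to one
\begin{equation}\label{eq:fail}
\|\theta-\hat\theta\|\ge c\sqrt{d/n}\qquad\text{and}\qquad\Delta(\theta)\ge c\,(d/n)^{3/2}
\end{equation}
for the output $\theta$ of the method and for every point $\theta$ returned by a step.
\item Suppose that the penalty may instead depend on the sample, subject to \eqref{eq:adm} with probability tending to one. Then the same conclusion holds for methods using at most $e^{cd}$ steps, with no upper bound on $n$.
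\end{enumerate}
\end{theorem}

The model gives a small advantage to a rare set of marked parameter values. The marks are known to the method, but no quadratic function can single them out.

\begin{proof}
We construct the model and the constraint at random, starting with part (1). Put
\[
J=\lceil e^{d/20}\rceil,\qquad p=e^{-d/40},\qquad q=e^{-d\rho/6000},\qquad\beta=1/200,\qquad\gamma=\rho/80 .
\]
Note that $q\to0$. Let $\omega_1,\dots,\omega_J$ be independent and uniform on the unit sphere. Define the \emph{candidates} $c_0=0$ and $c_j=\beta\rho\,\omega_j$. Independently, \emph{mark} each candidate $c_j$ with $j\ge1$ with probability $q$, and place it in $\mathcal K$ with probability $p$. The origin is unmarked and always belongs to $\mathcal K$.

A coordinate of $\omega_j$ has density proportional to $(1-t^2)^{(d-3)/2}$. Its upper tail $G$ satisfies $\log G(t)=\frac d2\log(1-t^2)+o(d)$ for fixed $t\in(0,1)$, and the logarithmic derivative of the density is at most $-(d-3)/20$ on $[1/20,1)$. For large $n$ it follows that
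\begin{equation}\label{eq:tails}
G(1/2)\le e^{-d/8},\qquad G(1/10)\ge e^{-d/80},\qquad G(t-\gamma)\ge q^{-3}G(t)\quad\text{for }t\ge1/10 .
\end{equation}
By the first bound and a union bound, with probability tending to one
\begin{equation}\label{eq:sep}
\|c_i-c_j\|\ge\beta\rho\quad\text{for all }i\ne j .
\end{equation}

\emph{The model.} Let $\theta^*=0$. Fix a smooth function $\chi$ on $\R$ with $\chi(0)=1$ and $\chi=0$ on $[1/5,\infty)$, and define
\[
\mu(\theta)=\theta+\rho\sum_{c_j\text{ marked}}\chi\Big(\frac{\|\theta-c_j\|^2}{\beta^2\rho^2}\Big)c_j,\qquad
m_\theta(x)=\tfrac12\|\mu(\theta)\|^2-x^\top\mu(\theta).
\]
Since $\mu(0)=0$, the observations are standard Gaussian whatever the candidates are. With probability tending to one, $z=\|\bar X\|/\rho$ lies in $[1/2,2]$. Under \eqref{eq:sep} the summands have disjoint supports. Thus $\mu(c_j)=(1+\rho)c_j$ at marked candidates, and $\mu$ is the identity near unmarked candidates and for $\|\theta\|\ge2\beta\rho$. For $k\le3$, the $k$th derivative of $\mu(\theta)-\theta$ has operator norm $O(\rho^{2-k})$, with absolute constants.

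We check that this model is smooth. Condition (i) holds because $s_i=-X_i$, and (iv) holds for $\init=\bar X$. We have
\[
v^\top\nabla^2m_\theta(x)v=\|\mu'(\theta)v\|^2+(\mu(\theta)-x)^\top\mu''(\theta)[v,v].
\]
Condition (ii) follows, since $\sup_{\|w\|=1}\sum_{i\le d}|X_i^\top w|$ is at most $\sqrt d$ times the norm of a $d\times d$ Gaussian matrix, and so has mean at most $2d$. Wherever $\mu''$ or $\mu'''$ is nonzero we have $\|\mu-\bar X\|=O(\rho)$. Hence $\nabla^2g_n=I+O(\rho)$ everywhere and the third derivative of $g_n$ is $O(1)$, which gives (iii$'$).

\emph{The minimizer is marked.} Given $\bar X$, the variables $t_j=\omega_j^\top\bar X/\|\bar X\|$ are independent with tail $G$. Let $\phi(t)=\rho^2(\beta^2/2-\beta zt)$, a decreasing function. At an unmarked candidate with $j\ge1$ we have $g_n(c_j)=\phi(t_j)$. At a marked candidate with $t_j\ge1/20$,
\begin{equation}\label{eq:adv}
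g_n(c_j)=\phi(t_j)-\rho^3\beta\big(zt_j-\beta-\rho\beta/2\big)\le\phi(t_j)-\rho^3\beta z/40=\phi(t_j+2\gamma).
\end{equation}
Define $t^*$ by $JpG(t^*)=q$. By \eqref{eq:tails}, $t^*\ge1/10$. With probability at least $1-q$, no member of $\mathcal K$ has $t_j\ge t^*$. In that case $g_n\ge\phi(t^*)$ at every unmarked member of $\mathcal K$, including the origin, because $\phi(t^*)<0$. On the other hand, the number of marked members with $t_j\ge t^*-\gamma$ is binomial with mean at least $1/q$, again by \eqref{eq:tails}. With probability tending to one such a member exists, and \eqref{eq:adv} gives $\min f_n\le\phi(t^*+\gamma)$. Therefore
\begin{equation}\label{eq:marked}
\Delta\ge\beta\gamma\rho^2/2\quad\text{everywhere except at marked members of }\mathcal K,
\end{equation}
with probability tending to one.

\emph{Quadratics do not detect the marks.} Let $\mathcal S$ be the family of subsets of $\{1,\dots,J\}$ of the form
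\[
\{j:\varphi(c_j)<0\}\cup\{j\le l:\varphi(c_j)=0\},
\]
where $\varphi$ is a polynomial of degree at most two and $0\le l\le J$. These polynomials form a space of dimension $D\le d^2$, and $J$ hyperplanes cut such a space into at most $(2J+1)^D$ faces. Hence $|\mathcal S|\le(J+1)(2J+1)^D\le e^{d^3}$. A binomial$(k,q)$ variable exceeds $2qk+2d^3$ with probability at most $e^{-2d^3}$, by Markov's inequality for its exponential. So, with probability tending to one,
\begin{equation}\label{eq:pseudo}
\text{every }\mathcal I\in\mathcal S\text{ contains at most }2q|\mathcal I|+2d^3\text{ marked indices.}
\end{equation}
We may therefore fix the candidates and the marks, and with them the model, so that \eqref{eq:sep} and \eqref{eq:pseudo} hold and the conditional probability of \eqref{eq:marked} tends to one. Only $\mathcal K$, the sample and the method's own choices remain random.

\emph{No method finds a marked member.} Consider a method using at most $T\le q^{-1/3}$ steps. Append one more step, which evaluates $h$ at a candidate nearest to its output. Condition on the sample and on the method's randomness. To answer a request for $\prox_h^C(x)$, order the candidates by $\|c_j-x\|_C^2$, break ties by index, and \emph{inspect} them in this order until a member of $\mathcal K$ appears. An evaluation of $h$ inspects at most one candidate. In either case, the indices $j\ge1$ inspected in the step form a set in $\mathcal S$, and at most one of them belongs to a member of $\mathcal K$.

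Let $\mathcal V$ be the set of all indices $j\ge1$ that are ever inspected. The run does not depend on whether $c_j\in\mathcal K$ until $c_j$ is first inspected. Hence the events $\{j\in\mathcal V\}$ and $\{c_j\in\mathcal K\}$ are independent. Summing over all $j$ gives $p\,\E|\mathcal V|\le T+1$. Summing over marked $j$, and applying \eqref{eq:pseudo} to each step, shows that the expected number of inspected marked members of $\mathcal K$ is at most
\[
p\,(T+1)\big(2q\,\E|\mathcal V|+2d^3\big)\le2q(T+1)^2+2p(T+1)d^3\longrightarrow0 .
\]
If there are none, then by \eqref{eq:sep} the output and all returned points are at distance at least $\beta\rho/2$ from every marked member of $\mathcal K$. Together with \eqref{eq:marked}, this gives \eqref{eq:fail}. Since \eqref{eq:fail} holds with probability tending to one on average over $\mathcal K$, it does so for some nonrandom choice of $\mathcal K$. This proves (1).

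For (2), take $q=e^{-d/160}$ instead, and let $h(\theta)=\bar X^\top\theta-\|\theta\|^2/2$ on $\mathcal K$ and $h=\infty$ elsewhere. This penalty satisfies \eqref{eq:adm} when $z\le2$, and $f_n=0$ at every unmarked member of $\mathcal K$. The expected number of marked members with $t_j\ge1/10$ is at least $e^{d/160}$, so \eqref{eq:adv} again yields \eqref{eq:marked}. A proximal step still orders the candidates by a quadratic polynomial that does not depend on $\mathcal K$. The rest of the argument is unchanged.
\end{proof}

The example also shows that the stopping condition of \cite[Proposition 2.4]{BD}, under which a short step certifies proximity to $\hat\theta$, does not extend to general constraints when $n\ll d^3$. From $\bar X$, or from any unmarked candidate, the proximal Newton step is the Euclidean projection of $\bar X$ onto $\mathcal K$. With probability tending to one this projection is unmarked. The second step then has length zero, at a distance of order $\sqrt{d/n}$ from $\hat\theta$.

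\subsection{Best Subset and Low-Rank Logistic Regression.}

Suppose that $X_i=(Z_i,Y_i)$, where $Z_i\sim N(0,I_d)$ and $Y_i$ is Bernoulli with mean $\sigma(Z_i^\top\theta^*)$. Here $\sigma$ is the logistic function and $\|\theta^*\|$ is bounded. The following result is proved in the appendix.

\begin{proposition}\label{prop:logistic}
With the negative log-likelihood as criterion and the unpenalized maximum likelihood estimator as $\init$, this model is smooth whenever $d\to\infty$ and $d/n\to0$.
\end{proposition}

Our upper bounds therefore apply to logistic regression under a cardinality constraint, a rank constraint on a matrix parameter, or any other closed constraint that $\theta^*$ satisfies. No condition on the nonzero coefficients or singular values is required. For example, best subset logistic regression is reproduced up to $o_P(n^{-1/2})$ by two best subset least squares fits when $n\gg d^{10/3}$. Polynomially many fits give this accuracy at any fixed confidence level when $n\ge d^3/\log^2d$. Theorem~\ref{thm:lower} concerns the worst case over smooth models and penalties, and does not exclude faster methods for these particular ones.

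\appendix
\section{Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:event}]
We choose $K_0$, then $M$, then $K$. Each of the finitely many exceptional events below can be given as small a probability as we wish by enlarging the constant chosen at that stage.

By (i), $\E\|\nabla g_n(\theta^*)\|^2\le L\rho^2$, so we may assume $\|\nabla g_n(\theta^*)\|\le K'\rho$ for a constant $K'$. Take $K_0\ge4L(K'+2L+1)$. By (iii), with probability tending to one, $g_n$ is convex and $\nabla^2g_n\succeq I/(2L)$ within distance $K_0\rho$ of $\theta^*$. For $t=\|\theta-\theta^*\|\ge K_0\rho$, convexity along rays and \eqref{eq:adm} then give
\[
f_n(\theta)-f_n(\theta^*)\ge\Big(\frac{K_0}{4L}-K'-2L\Big)\rho t\ge\rho^2 .
\]
With lower semicontinuity and (iv), this proves (a) for $K_0$ large enough.

Splitting a set of $k$ indices into blocks of size at most $d$ and using (ii) shows that
\begin{equation}\label{eq:blocks}
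\E S(b)\le L(k+d)/n\quad\text{for each fixed }b\in\{0,1\}^n\text{ with }k\text{ ones.}
\end{equation}
In particular $\E S(\one)\le2L$, and Markov's inequality gives the first two claims in (b). The symmetrization and contraction inequalities \cite[Lemma 6.3 and Theorem 4.12]{LT} give
\[
\E\sup_{\|v\|=1}\Big|\frac1n\sum_i|v^\top s_i|-\E|v^\top s_1|\Big|\le4\sqrt{\E\|s_1\|^2/n}\le4\sqrt L\,\rho\to0,
\]
so the third claim follows from (i).

In the setting of (c), $\|\nabla(g_n+D_\zeta)(x)\|\le(K'+1+6K_0^2)\rho$. The argument $w$ of the proximal operator therefore satisfies $\|w-\theta^*\|\le19LK_0^2\rho$. If $y\in\prox_h^C(w)$, comparing $y$ with $\theta^*$ and using \eqref{eq:adm} gives
\[
\|y-w\|^2/(4L)\le L\|w-\theta^*\|^2+L\rho\,(\rho+\|y-\theta^*\|).
\]
Thus $\|y-\theta^*\|\le M\rho$ for an $M\ge3K_0$ depending only on $L$ and $K_0$.

The first sentence of (d) follows from (iii). For the second, let $b'$ have independent Bernoulli$(8K_0^2\epsilon)$ coordinates. As $S$ is subadditive and increasing in each $|\xi_i|$,
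\[
\E_bS(\pi\one-b)\le4K_0^2\epsilon\,S(\one)+\E_{b'}S(b').
\]
The right side does not depend on $\pi$ or on the law of $b$. It has mean $O(\epsilon+d/n)=O(\epsilon)$ by \eqref{eq:blocks}, and Markov's inequality applies.

Finally, $\sup_B|g_n|\le M\rho\|\nabla g_n(\theta^*)\|+\frac12M^2\rho^2S(\one)$, so $W\le(M\sqrt L+M^2L)\rho^2$. By (a), $\min_Bf_n=\inf f_n$. Proposition~\ref{prop:stab}, whose tail bound does not involve $h$, gives (e).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:logistic}]
We have $s_i=(\sigma(Z_i^\top\theta^*)-Y_i)Z_i$ and $\nabla^2m_\theta(X_i)=\sigma'(Z_i^\top\theta)Z_iZ_i^\top$, so $g_n$ is convex. For a unit vector $v$, the event $\{|Z_1^\top\theta^*|\le2\|\theta^*\|,\ |Z_1^\top v|\ge1/4\}$ has probability at least $1/2$. Hence both $\E|v^\top s_1|=2\E[\sigma'(Z_1^\top\theta^*)|Z_1^\top v|]$ and $\E\,v^\top\nabla^2m_{\theta^*}(X_1)v$ are bounded away from zero. Since also $\E s_1=0$ and $\|s_1\|\le\|Z_1\|$, condition (i) holds. Condition (ii) holds because the squared norm of a $d\times d$ Gaussian matrix has mean $O(d)$. The vectors $\sigma'(Z_i^\top\theta^*)^{1/2}Z_i$ are uniformly sub-Gaussian, so $\nabla^2g_n(\theta^*)$ is within $O_P(\rho)$ of its mean \cite[\S4.7]{Vershynin}. This gives the eigenvalue bounds in (iii$'$).

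For the continuity bound, let $\mathbf Z$ be the $n\times d$ design matrix and let
\[
\mathcal C=\{a+b:\|a\|_3\le2n^{1/3},\ \|b\|\le3\sqrt d\}\subset\R^n .
\]
For a fixed unit vector $v$, $\Prob(\|\mathbf Zv\|_3\le2n^{1/3})\ge1/2$. Gaussian isoperimetry \cite[\S1.1]{LT} then gives $\Prob(\mathbf Zv\notin\mathcal C)\le e^{-9d/2}$. Take a union bound over a $1/2$-net of the sphere with at most $5^d$ points. As $\mathcal C$ is convex and symmetric, with probability tending to one $\mathbf Zv\in2\mathcal C$ for all unit vectors $v$.

Write $\theta-\theta'=rw$ with $\|w\|=1$, and put $\varphi(t)=t^2\min(1,r|t|)$. For real $a$ and $b$ we have $\varphi(a+b)\le8r|a|^3+4b^2$, so $\sum_i\varphi(Z_i^\top v)\le512rn+144d$ for all unit $v$. Moreover
\[
|\sigma'(Z_i^\top\theta)-\sigma'(Z_i^\top\theta')|\,(Z_i^\top v)^2\le\min(1,r|Z_i^\top w|)(Z_i^\top v)^2\le\varphi(Z_i^\top w)+\varphi(Z_i^\top v).
\]
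Averaging over $i$ gives $\|\nabla^2g_n(\theta)-\nabla^2g_n(\theta')\|\le1024(r+d/n)$, which completes (iii$'$). The proof of Lemma~\ref{lem:event}(a) with $h=0$, using (iii$'$) for the lower bound on the Hessian, shows that the maximum likelihood estimator satisfies (iv).
\end{proof}

\end{document}
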